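\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\lMH}{\lambda_{\mathrm{MH}}}
\newcommand{\lLMH}{\lambda_{\mathrm{LMH}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A phase transition in the speed-up of Lifted Metropolis-Hastings\\
in the low temperature Curie-Weiss model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted Metropolis-Hastings (LMH) is a non-reversible version of
Metropolis-Hastings (MH) which keeps increasing, or keeps decreasing, a chosen
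function $\eta$ of the state. We ask how well $\eta$ must be chosen for lifting
to accelerate the passage between the two phases of the Curie-Weiss model. For
linear $\eta$, and for external fields which may vary from site to site, the
answer depends on one explicit number $\kappa$. With $n$ spins, lifting
multiplies the spectral gap by a factor of order $n^{1/2}$ if $\kappa<0$, of
order $1$ if $\kappa>0$, and of order $n^{1/3}$ in the window
$\kappa=O(n^{-1/3})$. Sharp constants are obtained everywhere outside this
window. In a random field all three regimes occur when $\eta$ is the
magnetization itself.
\end{abstract}

\section{Introduction}

A reversible Markov chain Monte Carlo algorithm with local moves explores its
state space diffusively. One remedy is to `lift' the chain by adding a variable
which remembers a direction of motion. This can reduce the mixing time to about
its square root \cite{DHN}, and not further \cite{CLP}. The construction of
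\cite{TCV}, known as \emph{Lifted Metropolis-Hastings (LMH)}, applies to any
reversible chain once a real function $\eta$ of the state has been chosen. It
uses two copies of the state space, and $\eta$ may only increase in one and only
decrease in the other.

Bierkens and Roberts \cite{BR} analysed LMH for the Curie-Weiss model at inverse
temperature $\beta\le1$, with $\eta$ equal to the magnetization. They found a
zig-zag scaling limit and a square root speed-up, and left the case $\beta>1$
open. In their setting $\eta$ is a perfect choice, because it is a Markov chain
by itself. Such a function is rarely available. General comparison theorems
\cite{AL,GM} show that lifting cannot do much harm, but do not say when it helps.
Simulations of the two-dimensional Ising model show little gain \cite{FW,V}.

The question of this paper is how good $\eta$ has to be. We answer it at low
temperature, where the slow step is the passage between two phases. We let $\eta$
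be any linear function of the spins with non-zero coefficients, and we let the
external field depend on the site. In general the chain then has no
low-dimensional Markovian projection. There turns out to be a sharp threshold,
governed by the curvature $\kappa$ of the free energy at the saddle point, in the
direction in which lifting pushes the spins.

\begin{center}
\begin{tabular}{|l||c|c|c|}\hline
 & $n^{1/3}\kappa\to-\infty$ & $\kappa=O(n^{-1/3})$ & $n^{1/3}\kappa\to+\infty$\\
\hline\hline
Order of (gap of LMH)/(gap of MH) & $(n|\kappa|)^{1/2}$ & $n^{1/3}$ & $1/\kappa$\\
\hline
\end{tabular}
\end{center}

For example, take zero field and $\eta(x)=\sum_i\varepsilon_ix_i$, where the signs
$\varepsilon_i$ have average $\rho$. The gain has order $n^{1/2}$ for
$|\rho|>\beta^{-1/2}$ and is bounded for $|\rho|<\beta^{-1/2}$. In a random
field even the magnetization can lie on the wrong side of the threshold, so that
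the speed-up sets in at a temperature strictly below the critical one.

The closest earlier results concern Eyring-Kramers formulas. For reversible
dynamics in the random field Curie-Weiss model these are due to
\cite{BEGK,BBI}; see \cite{SS} for the spectral gap. For the one-dimensional
zig-zag process they are due to \cite{Mon} and \cite{LMN}. The special case of our
result with constant field and $\eta$ equal to the magnetization is a discrete
counterpart of those formulas. In one dimension $\kappa$ is always negative, so
the threshold cannot be seen there. For the non-reversible walks and diffusions
of \cite{LS,LM} the prefactor changes only by a constant. The sign of the
curvature along a fast direction is known to matter in the chemical physics of
strongly anisotropic reversible diffusions \cite{BZ}. Our formula for $\kappa>0$
reflects the principle that a large drift restricts the Rayleigh quotient to
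conserved quantities \cite{FHPS}. To our knowledge the threshold for LMH, the
sharp constants on both sides of it, and the exponent $1/3$ are new.

\subsection{Outline}
Section~\ref{sec:prelim} defines the model and the two chains.
Section~\ref{sec:MH} gives the spectral gap of MH, as a benchmark. The main
result is Theorem~\ref{thm:LMH} in Section~\ref{sec:LMH}, and
Section~\ref{sec:app} works out the two examples above. The theorems are proved
in Section~\ref{sec:proofs}. The main steps are a lower bound of order $n^{1/3}$
on the rate at which the direction is forgotten (Lemma~\ref{lem:switch}), a
reduction to a symmetric variational problem (Lemma~\ref{lem:gap}), and estimates
at the saddle point which are uniform up to the window (Lemma~\ref{lem:saddle}).

\section{Preliminaries}\label{sec:prelim}

\subsection{The Curie-Weiss model}
For $x\in\{-1,1\}^n$ let $m(x)=\frac1n\sum_ix_i$. The target distribution and its
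free energy are
\[
\pi^n(x)\propto\exp\Big(\tfrac12\beta n\,m(x)^2+\beta\sum_ih_ix_i\Big),\qquad
F(s)=\tfrac12\beta s^2-\frac1n\sum_i\log\cosh\beta(s+h_i).
\]
The parameters $\beta>0$ and $h_i\in\R$ may depend on $n$. Throughout we assume
that $F$ is a non-degenerate double well.

\begin{assumption}\label{ass}
There is a constant $C_0$ such that for all large $n$ we have $\beta\le C_0$ and
$|h_i|\le C_0$, the function $F'$ has exactly three zeros $s_-<s_0<s_+$, these are
at least $1/C_0$ apart, and
$|F'(s)|\ge\operatorname{dist}(s,\{s_-,s_0,s_+\})/C_0$ for all $s\in\R$.
\end{assumption}

This holds for fixed $\beta>1$ in zero field. For bounded i.i.d.\ fields it holds
almost surely if the limit of $F$ has exactly three critical points, all
non-degenerate.

\subsection{Metropolis-Hastings (MH)}
Let $x^i$ be $x$ with spin $i$ flipped, and $\nabla_ig(x)=g(x^i)-g(x)$. The local
field $b_i(x)=\beta(m(x)-x_i/n+h_i)$ does not depend on $x_i$. Fix a locally
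Lipschitz function $r:\R\to(0,\infty)$ and put
\[
q_i(x)=r(b_i(x))\,\big(1-x_i\tanh b_i(x)\big),\qquad Lg=\sum_iq_i\nabla_ig .
\]
The generator $L$ is reversible for $\pi^n$. The \emph{Metropolis rates}
$r(b)=1/(1+|\tanh b|)$ give single spin flip MH, run at $n$ steps per unit time.
The \emph{Glauber rates} are $r=\frac12$. The theorems hold for every $r$, and we
use the labels MH and LMH for all of them. Let $\lMH$ be the spectral gap of $L$.

\subsection{Lifted Metropolis-Hastings (LMH)}
The construction of \cite{TCV}, in the form of \cite[Section 2.2]{BR}, depends only
on the signs of the increments of $\eta$. A linear $\eta$ with non-zero
coefficients may therefore be replaced by $\eta(x)=\sum_i\varepsilon_ix_i$ with
$\varepsilon_i\in\{-1,1\}$. The total rate of moves which raise $\eta$, minus that
of moves which lower it, is
\[ D(x)=-\sum_i\varepsilon_ix_iq_i(x). \]
LMH is the process $(X(t),J(t))$ on $\{-1,1\}^n\times\{-1,1\}$ with generator
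\[
\cL f(x,j)=\sum_{i:\,\varepsilon_ix_i=-j}q_i(x)\big(f(x^i,j)-f(x,j)\big)
+\max(0,-jD(x))\big(f(x,-j)-f(x,j)\big).
\]
It leaves invariant the product of $\pi^n$ and the uniform distribution. Its
spectral gap $\lLMH$ is the smallest real part of an eigenvalue of $-\cL$ on
functions of mean zero. With Metropolis rates both chains make $n$ steps per unit
time, so $\lLMH/\lMH$ measures the gain per step.

\subsection{The saddle point}\label{sec:saddle}
Let $t_i=\tanh\beta(s_0+h_i)$ and $r_i=r(\beta(s_0+h_i))$. Vectors in $\R^n$ are
multiplied componentwise, and $\one=(1,\dots,1)$. Define
\[
(a,b)=\frac1n\sum_i(1-t_i^2)a_ib_i,\qquad Ha=a-\beta(a,\one)\one,\qquad
v=r\varepsilon .
\]
With $\delta=\beta(\one,\one)-1=|F''(s_0)|/\beta>0$ we have
$H\one=-\delta\one$ and $H^{-1}a=a-(\beta/\delta)(a,\one)\one$. The decisive
quantity is
\begin{equation}\label{eq:kappa}
\kappa=(v,Hv)=\frac1n\sum_i(1-t_i^2)r_i^2
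-\beta\Big(\frac1n\sum_i(1-t_i^2)r_i\varepsilon_i\Big)^2 .
\end{equation}
If the mean of spin $i$ is written as $t_i+(1-t_i^2)a_i$, then $H$ is the Hessian
of the mean field free energy at $a=0$, and $v$ is the velocity of $a$ when
$j=+1$.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is
bounded away from $0$ and $\infty$.

\section{Spectral gap of Metropolis-Hastings applied to Curie-Weiss}\label{sec:MH}

Define
\[
K=\frac1{2\pi}\sum_{\pm}\sqrt{\frac{F''(s_\pm)}{|F''(s_0)|}}\;
e^{-n(F(s_0)-F(s_\pm))},\qquad
\mu_0=\min\{2(w,rw):(w,H^{-1}w)=-1\}.
\]

\begin{theorem}\label{thm:MH}
Suppose Assumption~\ref{ass} holds. Then $\lMH\sim\mu_0K$ and $\mu_0\asymp1$.
\end{theorem}

This is essentially known \cite{BBI,SS}. We state it because it follows from our
estimates with no extra work, in the normalization that we need.

\section{Spectral gap of Lifted Metropolis-Hastings applied to Curie-Weiss}
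\label{sec:LMH}

For $\kappa>0$ define
\[ \mu_1=\min\{2(w,rw):(w,H^{-1}w)=-1,\ (w,v)=0\}. \]

\begin{theorem}[Three regimes]\label{thm:LMH}
Suppose Assumption~\ref{ass} holds, and let the signs $\varepsilon_i$ depend on
$n$ in any way.
\begin{itemize}
\item[(i)] If $n^{1/3}\kappa\to-\infty$, then
$\lLMH\sim\sqrt{\pi n|\kappa|/2}\;K$.
\item[(ii)] If $n^{1/3}\kappa$ is bounded, then $\lLMH\asymp n^{1/3}K$.
\item[(iii)] If $n^{1/3}\kappa\to+\infty$, then $\lLMH\sim\frac12\mu_1K$, and
$\mu_1\asymp1/\kappa$.
\end{itemize}
\end{theorem}

The gap of a non-reversible chain need not describe its speed. The next theorem
shows that here it does.

\begin{theorem}[Scaling limit]\label{thm:limit}
Suppose Assumption~\ref{ass} holds.
\begin{itemize}
\item[(i)] For stationary LMH, with the supremum over non-constant $g$,
\[ \sup_g\int_0^\infty\operatorname{Corr}\big(g(X(0)),g(X(t))\big)\,dt\sim1/\lLMH . \]
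\item[(ii)] Let $p=\pi^n(m>s_0)$. Start LMH from its invariant distribution
conditioned on $m>s_0$, or on $m\le s_0$. Then the finite-dimensional
distributions of $1_{\{m(X(t/\lLMH))>s_0\}}$ differ by $o(1)$ from those of the
Markov chain on $\{0,1\}$ which has the same initial state, jumps up at rate $p$,
and jumps down at rate $1-p$.
\end{itemize}
\end{theorem}

\begin{remark}
The following picture is not used in the proofs. For $\kappa<0$, motion along $v$
leads over the barrier, and the chain crosses in a single run. For $\kappa>0$ it
leads uphill in both directions. The chain then zig-zags along $v$ at frequency
$(n\kappa)^{1/2}$, and has to cross by diffusing in a coordinate which the
zig-zag conserves. That coordinate is unstable at a rate of order $1/\kappa$. The
two rates meet at $\kappa\asymp n^{-1/3}$. Inside this window we determine the
order of the gap, but not the constant.
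\end{remark}

\section{Applications}\label{sec:app}

\subsection{An imperfect choice of $\eta$}

\begin{corollary}
Fix $\beta>1$, take $h_i=0$ and Metropolis rates, and let
$\rho=\frac1n\sum_i\varepsilon_i$. Then
\[
\frac{\lLMH}{\lMH}\ \begin{cases}
\ \sim\dfrac{\sqrt{\pi n(\beta\rho^2-1)/8}}{\beta-1}
 &\text{if } n^{1/3}(\beta\rho^2-1)\to+\infty,\\[2mm]
\ \asymp n^{1/3}&\text{if }\beta\rho^2-1=O(n^{-1/3}),\\[1mm]
\ \sim\dfrac1{2(1-\beta\rho^2)}&\text{if } n^{1/3}(\beta\rho^2-1)\to-\infty .
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $t_i=0$, $r_i=1$, $\delta=\beta-1$ and $\kappa=1-\beta\rho^2$. By
Cauchy-Schwarz, the minima defining $\mu_0$ and $\mu_1$ are attained at multiples
of $\one$ and of $\one-\rho\varepsilon$. This gives $\mu_0=2\delta$ and
$\mu_1=2\delta/\kappa$.
\end{proof}

In particular lifting slows the chain down when $\beta\rho^2<\frac12$.

\subsection{The magnetization in a random field}

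\begin{corollary}
Let all $\varepsilon_i=1$, and let the $h_i$ be i.i.d.\ uniform on $[-h,h]$ with
$0<h<2(\log2)^2$. Fix $\beta>\beta_c:=h^{-1}\operatorname{artanh}h$ and put
\[
\kappa_\infty(\beta)=\frac{1-e^{-2\beta h}}{2\beta h}
-\beta\Big(1-\frac{\log\cosh\beta h}{\beta h}\Big)^2 .
\]
With Metropolis rates, $\lLMH/\lMH$ is almost surely of order $1$, $n^{1/3}$ or
$n^{1/2}$ according as $\kappa_\infty(\beta)$ is positive, zero or negative. It is
positive for $\beta$ near $\beta_c$ and negative for large $\beta$, so all three
cases occur. With Glauber rates the order is $n^{1/2}$ for every $\beta>\beta_c$.
\end{corollary}

\begin{proof}
Almost surely $F$ converges, with its derivatives, to an even function whose
second derivative is
$\beta-\frac\beta{2h}(\tanh\beta(s+h)-\tanh\beta(s-h))$. This is strictly
increasing for $s>0$, tends to $\beta$, and is negative at $0$ exactly when
$\beta>\beta_c$. So Assumption~\ref{ass} holds. By Hoeffding's inequality and
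Borel-Cantelli, $s_0=O(n^{-1/2}\log n)$, and for Metropolis rates
\eqref{eq:kappa} gives $\kappa=\kappa_\infty(\beta)+O(n^{-1/2}\log n)$.

At $\beta_c$ the limit of $\beta(\one,\one)$ equals $1$. Since $r(\beta h_i)$ is
not constant, Cauchy-Schwarz gives $\kappa_\infty(\beta_c)>0$. As
$\beta\to\infty$ we have $\beta\kappa_\infty(\beta)\to1/(2h)-(\log2)^2/h^2<0$. For
Glauber rates $\kappa=-\frac14\delta(\one,\one)$, which is negative and bounded
away from $0$.
\end{proof}

Metropolis rates dominate Glauber rates, so they give the larger gap before
lifting. After lifting they can be worse by a factor of order $n^{1/2}$.

\section{Proofs}\label{sec:proofs}

Below $n$ is large, and $c,C$ are positive constants independent of $n$. We write
$\E$, $\Var$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for expectation,
variance, inner product and norm under $\pi^n$. Let
\[
\cE(f,g)=-\langle f,Lg\rangle=\tfrac12\sum_i\E[q_i\nabla_if\,\nabla_ig],\qquad
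\cE(g)=\cE(g,g).
\]
The rates $q_i$ and the ratios $\pi^n(x^i)/\pi^n(x)$ lie in $[c,C]$.

\subsection{Estimates on the target distribution}

Let $\nu_s$ be the product measure with means $t_i(s)=\tanh\beta(s+h_i)$, and let
$\xi$ be the probability density proportional to $e^{-nF}$. Expanding the square
gives the Hubbard-Stratonovich identity
\begin{equation}\label{eq:HS}
\pi^n(x)\sqrt{\beta n/2\pi}\;e^{-\beta n(s-m(x))^2/2}=\xi(s)\nu_s(x).
\end{equation}
Let $p_\pm$ be the $\xi$-measure of $\{\pm(s-s_0)>0\}$, let $\xi_\pm$ be $\xi$
conditioned on this set, and let $\pi^n_\pm=\int\nu_s\,\xi_\pm(s)\,ds$. Then
$\pi^n=p_+\pi^n_++p_-\pi^n_-$. Put $\Theta=\sqrt{2\pi/(\beta n)}\,\xi(s_0)$. By
Laplace's method,
\begin{equation}\label{eq:J0}
J_0:=\frac{\Theta}{2\pi\sqrt\delta}\sim Kp_+p_-,\qquad\text{and}\qquad K\le e^{-cn}.
\end{equation}
Under the joint law \eqref{eq:HS}, the events $\{s>s_0\}$ and $\{m>s_0\}$ differ
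with probability at most $\E e^{-\beta n(m-s_0)^2/2}=\Theta$. Hence
\begin{equation}\label{eq:p}
|\pi^n(m>s_0)-p_+|\le\Theta .
\end{equation}

The next proof applies the decomposition used in \cite{BB} to each well.

\begin{lemma}\label{lem:poincare}
We have $\sum_\pm p_\pm\Var_{\pi^n_\pm}(g)\le C\cE(g)$ for all $g$. If $\chi$ is a
normalized eigenfunction of $-L$ for $\lMH$, then $\|g\|^2\le C\cE(g)$ for all $g$
orthogonal to $1$ and $\chi$.
\end{lemma}

\begin{proof}
We first show that $\xi_+$ has Poincar\'e constant at most $C/n$. By the weighted
Hardy inequality \cite{Muck}, the constant is at most four times the supremum of
\[
\int_s^\infty e^{-nF}\int_{s_+}^se^{nF}\quad(s>s_+)\qquad\text{and}\qquad
\int_{s_0}^se^{-nF}\int_s^{s_+}e^{nF}\quad(s_0<s<s_+).
\]
We may replace $F$ by $F-F(s)$. In the first product the factors are then at most
$C/(n(s-s_+))$ and $s-s_+$. For the second, Assumption~\ref{ass} gives
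$|F(y)-F(s)|\ge c|y-s|(s-s_0)(s_+-s)$ for $y\in[s_0,s_+]$. So both factors are at
most $C/(n(s-s_0)(s_+-s))$. They are also at most $s-s_0$ and $s_+-s$
respectively. Both products are therefore at most $C/n$. The same holds for
$\xi_-$.

Since $\partial_s\nu_s(g)=\beta\operatorname{Cov}_{\nu_s}(g,\sum_ix_i)$, we have
$(\partial_s\nu_s(g))^2\le\beta^2n\Var_{\nu_s}(g)$. The law of total variance and
the Efron-Stein inequality give
\[
\Var_{\pi^n_\pm}(g)\le C\int\Var_{\nu_s}(g)\,\xi_\pm(s)\,ds
\le C\sum_i\pi^n_\pm\big((\nabla_ig)^2\big).
\]
This proves the first claim. It implies $\|g\|^2\le C\cE(g)$ on a subspace of
codimension two. By the min-max principle the third eigenvalue of $-L$ is at least
$c$, which is the second claim.
\end{proof}

\subsection{Estimates near a critical point}

In this subsection $s_*$ is any of $s_-,s_0,s_+$, and $t,r,v,H,(\cdot,\cdot)$ are
defined as in Section~\ref{sec:saddle} with $s_*$ in place of $s_0$. The
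eigenvalues of $H$ are $1$ and $F''(s_*)/\beta$, so $H^{-1}$ is uniformly bounded.
Put
\[
X_a=n^{-1/2}\sum_ia_i(x_i-t_i),\qquad M=X_{\one}=\sqrt n\,(m-s_*).
\]
Let $r_i(s)=r(\beta(s+h_i))$ and $d_i(s,s')=(r_i(s)-r_i(s'))/(s-s')$, where
$s\ne s'$ range over $s_*$ and the $n+1$ values of $m$. The vectors $d(s,s')$ have
bounded entries. Define
\[ \Omega_a=1+|M|+|X_{ar}|+|X_{art}|+\max_{s,s'}|X_{a\,d(s,s')}| . \]

\begin{lemma}[Linearization]\label{lem:lin}
If $\|a\|_\infty\le C$, then uniformly in $x$,
\[
-\sum_ia_ix_iq_i=-\sqrt n\,X_{H(ra)}+O(\Omega_a^2),\qquad
\sum_ia_iq_i=n(a,r)+O(\sqrt n\,\Omega_a).
\]
In particular $LX_a=-2X_{H(ra)}+O(\Omega_a^2/\sqrt n)$ and
$D=-\sqrt n\,X_{Hv}+O(\Omega_\varepsilon^2)$.
\end{lemma}

\begin{proof}
Replacing $b_i$ by $\beta(m+h_i)$ changes each sum by $O(1)$. The first sum
becomes
\[
\sum_ia_ir_i(m)(t_i(m)-x_i)=\sum_ia_ir_i(m)(t_i(m)-t_i)-\sqrt n\,X_{ar}
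-MX_{a\,d(m,s_*)},
\]
where the last term is absent if $M=0$. The first term on the right is
$\beta\sqrt n\,(ra,\one)M+O(M^2)$. For the second sum use
$q_i=r_i(1-t_i^2)-r_it_i(x_i-t_i)+O((1+|M|)/\sqrt n)$. Finally,
$\nabla_iX_a=-2a_ix_i/\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:hardy}
If $\|a\|_\infty\le C$, then $\|g\,LX_a\|^2\le C(\cE(g)+\|g\|^2)$ for all $g$.
\end{lemma}

\begin{proof}
Let $Y=LX_a$. Flipping spin $i$ changes the other rates by $O(1/n)$, so
$|\nabla_iY|\le Cn^{-1/2}$. With a prime denoting evaluation at $x^i$,
\[ \nabla_i(Yg^2)=(Yg+Y'g')\nabla_ig+gg'\,\nabla_iY . \]
By Cauchy-Schwarz,
$\|Yg\|^2=-\cE(X_a,Yg^2)\le C\|Yg\|\,\cE(g)^{1/2}+C\|g\|^2$, and the claim follows.
\end{proof}

Let $B=2|D|-L$. This operator describes the damping of functions which are odd in
$j$. The switching rate $|D|$ can vanish, but a function cannot concentrate near
its zero set without having a large Dirichlet form.

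\begin{lemma}\label{lem:switch}
There is $\gamma_0>0$ such that, with
$\cN(s_*)=\{\Omega_\varepsilon\le\gamma_0\sqrt n\}$,
\[ \|u\|^2+n^{1/3}\,\E[u^2;\cN(s_*)]\le C\langle u,Bu\rangle\qquad\text{for all }u. \]
\end{lemma}

\begin{proof}
Let $\widetilde D=\sum_l\varepsilon_lr_l(m)(t_l(m)-x_l)=D+O(1)$ and $z=Hv$. Then
$\|z\|_\infty\le C$ and $\sum_iz_i^2\ge cn$. With $m'=m-2x_i/n$,
\[
\nabla_i\widetilde D=2x_i\varepsilon_ir_i(m')
+\sum_l\varepsilon_lr_l(m')(t_l(m')-t_l(m))
+(m'-m)\sum_l\varepsilon_ld_l(m',m)(t_l(m)-x_l).
\]
On $\cN'=\{\Omega_\varepsilon\le2\gamma_0\sqrt n\}$ the three terms equal $2x_iv_i$,
$-2x_i\beta(v,\one)$ and $0$, up to $O(\gamma_0)$. So
$\nabla_i\widetilde D=2x_i(z_i+O(\gamma_0))$ there. Put
$\psi=\arctan(n^{-1/3}\widetilde D)$ and
$\psi_1=(1+n^{-2/3}\widetilde D^2)^{-1}$. If $\gamma_0$ is small, then on $\cN'$
\[
-\sum_iq_i\nabla_iX_z\nabla_i\psi
=4n^{-5/6}\psi_1\sum_iq_iz_i(z_i+O(\gamma_0))\ge cn^{1/6}\psi_1 .
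\]
Let $g$ be supported in $\cN'$. In the identity
$\langle LX_z,\psi g^2\rangle=-\cE(X_z,\psi g^2)$, substitute
$\nabla_i(\psi g^2)=g^2\nabla_i\psi+\psi(x^i)\nabla_i(g^2)$. Since $\psi$ is
bounded, Cauchy-Schwarz and Lemma~\ref{lem:hardy} give
\[ n^{1/6}\,\E[\psi_1g^2]\le C\|g\|\big(\cE(g)^{1/2}+\|g\|\big). \]
Together with $1\le2\psi_1+n^{-1/3}(|D|+C)$, this yields
$n^{1/3}\|g\|^2\le C\langle g,Bg\rangle$.

Take $g=\zeta u$, where $\zeta\in[0,1]$ is a Lipschitz function of
$\Omega_\varepsilon/\sqrt n$ equal to $1$ on $\cN(s_*)$ and to $0$ off $\cN'$.
Since $|\nabla_i\zeta|\le C/n$,
\begin{equation}\label{eq:local}
n^{1/3}\,\E[u^2;\cN(s_*)]\le C\langle u,Bu\rangle+C\|u\|^2/n .
\end{equation}
The measure $\xi_\pm$ concentrates at $s_\pm$, so Hoeffding's inequality and a
union bound give $\pi^n_\pm(\cN(s_\pm))\ge\frac12$. Hence
$\pi^n_\pm(u^2)\le C\Var_{\pi^n_\pm}(u)+C\pi^n_\pm(u^2;\cN(s_\pm))$. Sum with
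weights $p_\pm$, and use Lemma~\ref{lem:poincare} and \eqref{eq:local} at $s_\pm$.
This gives $\|u\|^2\le C\langle u,Bu\rangle$, which we insert in \eqref{eq:local}.
\end{proof}

From now on $s_*=s_0$.

\subsection{A variational formula for Lifted Metropolis-Hastings}

Let $Ag=-\sum_i\varepsilon_ix_iq_i\nabla_ig$. By detailed balance its adjoint is
$A^*=-A-2D$. Every function of $(x,j)$ has the form $f=g(x)+ju(x)$. The spin flips
in $\cL$ act as $\frac12(L+jA)$, and $\max(0,-jD)=\frac12(|D|-jD)$. Therefore
\begin{equation}\label{eq:block}
-2\cL f=(-Lg+A^*u)+j\,(Bu-Ag).
\end{equation}
Eliminating $u$ leads to a quotient of a type familiar from non-reversible
potential theory \cite{GL}:
\[ \lambda_*=\min_g\frac{\cE(g)+\langle Ag,B^{-1}Ag\rangle}{2\Var g}. \]
Let $\Pi$ be the orthogonal projection onto $\chi$, viewed as a function of $(x,j)$.

\begin{lemma}\label{lem:gap}
The supremum in Theorem~\ref{thm:limit}(i) equals $1/\lambda_*$. If
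$\lambda_*\to0$, then $\lLMH\sim\lambda_*$, and for fixed $t>0$ we have
$\exp(t\cL/\lLMH)-e^{-t}\Pi\to0$ in operator norm on functions of mean zero.
\end{lemma}

\begin{proof}
We work on complex functions of mean zero. By \eqref{eq:block} and
Lemmas~\ref{lem:poincare} and~\ref{lem:switch},
\begin{equation}\label{eq:coercive}
\operatorname{Re}\langle f,-\cL f\rangle
=\tfrac12\cE(g)+\tfrac12\langle u,Bu\rangle\ge c\|f-\Pi f\|^2 .
\end{equation}
The middle expression is positive for $f\neq0$, so $\Gamma=(-\cL)^{-1}$ exists. By
\eqref{eq:block}, the compression of $\Gamma$ to functions of $x$ is the inverse
of $\frac12(-L+A^*B^{-1}A)$. This proves the first claim, and shows that
$0<\langle\chi,\Gamma\chi\rangle\le1/\lambda_*\le\|\Gamma\|$.

Applying \eqref{eq:coercive} to $\Gamma f$ and to $\Gamma^*f$ shows that
$(1-\Pi)\Gamma$ and $\Gamma(1-\Pi)$ have norm at most $C\|\Gamma\|^{1/2}$. So
$\Gamma=\langle\chi,\Gamma\chi\rangle\Pi+O(\|\Gamma\|^{1/2})$. If $\lambda_*\to0$,
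it follows that $\|\lambda_*\Gamma-\Pi\|\to0$. The Riesz projection $\Pi'$ of
$\lambda_*\Gamma$ for the circle $|z-1|=\frac12$ then satisfies
$\|\Pi'-\Pi\|\to0$. It has rank one, and belongs to an eigenvalue
$(1+o(1))\lambda_*$ of $-\cL$, which is real because $\cL$ is real. On the
invariant subspace $\ker\Pi'$ we have $\|\Pi f\|=o(\|f\|)$. By
\eqref{eq:coercive}, the semigroup has norm at most $e^{-ct}$ there. The
remaining claims follow.
\end{proof}

We estimate $\lambda_*$ by means of a pair of real test functions $(\varphi,u)$.
Define
\begin{gather*}
\Lambda=2\lambda_*\Var\varphi,\qquad Q=\cE(\varphi)+\langle u,Bu\rangle,\qquad
I=\cE(\varphi)+\langle u,A\varphi\rangle,\\
R=-L\varphi+A^*u,\qquad
\|R\|_-=\sup_g\frac{\langle g,R\rangle}{(\cE(g)+\|g\|^2)^{1/2}} .
\end{gather*}

\begin{lemma}\label{lem:test}
We have $\Lambda\le\cE(\varphi)+\langle A\varphi,B^{-1}A\varphi\rangle$. If
$\lambda_*\to0$, then
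\[ I\le(1+o(1))\sqrt{\Lambda Q}+C\|R\|_-\big(\sqrt Q+\sqrt\Lambda\big). \]
The same holds with $A$ and $u$ replaced by $0$ and $\lambda_*$ by $\lMH/2$.
\end{lemma}

\begin{proof}
The first inequality is the definition of $\lambda_*$. Let $g$ be a minimizer with
$\E g=0$ and $\|g\|=1$. Since $\cE(g)\le2\lambda_*\to0$,
Lemma~\ref{lem:poincare} gives $|\langle g,\chi\rangle|\to1$. Put
$a=\langle\varphi,\chi\rangle/\langle g,\chi\rangle$, so that
$a^2\le(1+o(1))\Var\varphi$. The function $g_1=\varphi-\E\varphi-ag$ is
orthogonal to $1$ and $\chi$. Hence
$\cE(g_1)+\|g_1\|^2\le C\cE(g_1)\le C(Q+\Lambda)$. As $\E R=0$,
\[ I=\langle\varphi,R\rangle=a\langle g,R\rangle+\langle g_1,R\rangle . \]
Finally $|\langle g,R\rangle|=|\cE(g,\varphi)+\langle Ag,u\rangle|
\le\sqrt{2\lambda_*Q}$ by Cauchy-Schwarz. The proof with $A=0$ is identical.
\end{proof}

\subsection{Integrals over the saddle}

Call $w\in\R^n$ \emph{admissible} if
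\[ (w,H^{-1}w)=-1,\qquad N:=(w,\one)/\delta>0,\qquad\|w\|_\infty\le CN . \]
Then $H^{-1}w=w-\beta N\one$ and $1+(w,w)=\beta\delta N^2$. Together with
Cauchy-Schwarz this gives $N\ge c$ and $(w,w)\asymp N^2$. We put $W=X_w$. The
small parameter of the analysis is
\[ \vartheta=N^3/\sqrt n . \]
\emph{In this subsection and the next, $\vartheta$ is small, and $o(1)$ denotes a
quantity which tends to $0$ with $\vartheta$, uniformly in $n$ and $w$.} Since
$\vartheta\ge cn^{-1/2}$, this includes any function of $n$ which tends to $0$.
With $\bar N=N+\log n$, the bounds $c\le N\le n^{1/6}$ give
\begin{equation}\label{eq:small}
\vartheta\bar N^2+n^{-1/3}\bar N^4+\vartheta N\log^5n=o(N^2).
\end{equation}

Let $\Omega$ be the maximum of $\Omega_a$ over
$a\in\{\varepsilon,\,1/r,\,w/N,\,\varepsilon w/N,\,w^2/N^2,\,\varepsilon w^2/N^2\}$.
Note that $1\le\Omega\le C\sqrt n$. For a small constant $\gamma$ let
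$\ell=\gamma/\vartheta$, so that $\gamma n^{1/6}\le\ell N\le C\gamma\sqrt n$. Define
\[
U=\{|M|\le4\ell N\},\quad V=\{\ell N\le|M|\le4\ell N\},\quad
G=\begin{cases}
\exp(-\frac38W^2)&\text{on }U\setminus V,\\
\exp(-\frac38\max(0,W\sign M)^2)&\text{on }V,\\
0&\text{off }U.
\end{cases}
\]

\begin{lemma}\label{lem:saddle}
If $\gamma$ is small enough, then the following hold.
\begin{itemize}
\item[(i)] $\E[\Omega^kG^2]\le C\bar N^k\Theta$ for $0\le k\le4$, and
$\E[G^2;V]=o(\Theta)$.
\item[(ii)] If $|f|\le\Omega(N+\Omega)G$, then
$\|f\|_-^2\le C(N^2+N\log^5n)\Theta$. If $|f|\le N^2G1_V$, then
$\|f\|_-^2=o(N^2\Theta)$.
\item[(iii)] If $|f|\le G$, then $\langle f,B^{-1}f\rangle\le Cn^{-1/3}\Theta$. If
$|f|\le(N+\Omega)^2G$, then $\langle f,B^{-1}f\rangle=o(N^2\Theta)$.
\item[(iv)] If $f:\R\to\R$ is a fixed Lipschitz function with
$|f(z)|+|f'(z)|\le Ce^{-3z^2/4}$, then
\[
\E[f(W);U]=\cJ[f]+o(\Theta),\qquad
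\cJ[f]:=\frac{\Theta}{\sqrt{2\pi\delta}}\int f(z)e^{z^2/2}\,dz .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A change of measure.} The bounded vector $a=\beta\one-w/N$ satisfies
$(a,\one)=1$, $(a,w)=1/N$ and $(a,a)=\beta-N^{-2}$. Let $P_y$ be the product
measure proportional to $e^{NyX_a}\nu_{s_0}$. By Taylor's theorem the logarithm of
its normalizing constant is $\frac12N^2y^2(a,a)+O(\vartheta|y|^3)$. By
\eqref{eq:HS}, $\pi^n=\Theta e^{\beta M^2/2}\nu_{s_0}$. Hence
\begin{equation}\label{eq:tilt}
N\sqrt{\beta/2\pi}\;e^{-\beta(M-Ny)^2/2}\,\pi^n
=\Theta N\sqrt{\beta/2\pi}\;e^{yW-y^2/2+O(\vartheta|y|^3)}\,P_y .
\end{equation}
The factor multiplying $\pi^n$ is a probability density in $y$. On $U$ it gives
mass $1-o(1)$ to $[-5\ell,5\ell]$. On $V\cap\{\pm M>0\}$ it gives mass $1-o(1)$ to
$\pm[\ell/2,5\ell]$. We integrate \eqref{eq:tilt} over these ranges only.

For $|y|\le5\ell$ the tilt changes each field by $O(N|y|/\sqrt n)=O(\gamma)$.
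Under $P_y$ the mean of $X_b$ is $Ny(a,b)+O(\|b\|_\infty N^2y^2/\sqrt n)$. In
particular $M$ has mean $Ny(1+O(\gamma))$, while $W$ has mean
$y+O(\vartheta y^2)$ and variance $(w,w)(1+O(N|y|/\sqrt n))$. By the Berry-Esseen
theorem, the distribution function of $W$ is within $Cn^{-1/2}$ of the normal one
with these parameters. So every unit interval has probability at most $C/N$.
Summing over unit intervals,
\[
P_y\big(e^{yW-\frac34W^2}\big)\le\frac CNe^{y^2/3},\qquad
P_y\big(e^{yW-\frac34\max(0,W\sign y)^2}\big)\le\frac CNe^{y^2/3}\quad(|y|\ge1).
\]
Both integrands are at most $e^{y^2/3}$ pointwise. For small $\gamma$ we have
$y^2/3-y^2/2+O(\vartheta|y|^3)\le-y^2/8$.

Call $x$ \emph{$y$-typical} if each of the $O(n^2)$ linear statistics in $\Omega$
is within $\log n$ of its $P_y$-mean. By Hoeffding's inequality this fails with
$P_y$-probability at most $Cn^2e^{-c\log^2n}$. Suppose that $0\le g\le Cn^2$, and
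that $g\le\bar g(y)$ at all $y$-typical points. The preceding bounds give
\begin{equation}\label{eq:master}
\E[gG^2]\le C\Theta\int_{|y|\le5\ell}\big(\bar g(y)+n^{-10}\big)e^{-y^2/8}\,dy .
\end{equation}
If $g$ vanishes off $V$, the integral may be restricted to $|y|\ge\ell/2$.

\emph{Proof of (i).} At $y$-typical points $\Omega\le C(N|y|+\log n)$. Apply
\eqref{eq:master}, noting that $\ell\to\infty$ as $\vartheta\to0$.

\emph{Proof of (ii).} Let $Z=LX_{1/r}$. Lemma~\ref{lem:hardy} gives
$\|f\|_-^2\le C\,\E[f^2/(1+Z^2)]$, and Lemma~\ref{lem:lin} gives
$Z=2\delta M+O(\Omega^2/\sqrt n)$. Let $\gamma$ be small and $C'$ large. At
$y$-typical points with $N|y|\ge C'\log n$ we then have $|Z|\ge cN|y|$ and
$\Omega\le CN|y|$, so that
\[ \Omega^2(N+\Omega)^2/(1+Z^2)\le CN^2(1+y^2). \]
The remaining $y$ form an interval of length $2C'(\log n)/N$, on which the left
side is at most $CN^2\log^4n$. This gives the first claim. For $|y|\ge\ell/2$ we
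have $N^4/(1+Z^2)\le CN^2$ at $y$-typical points, which gives the second.

\emph{Proof of (iii).} By Lemma~\ref{lem:switch} and duality,
\[ \langle f,B^{-1}f\rangle\le Cn^{-1/3}\|f\|^2+C\,\E[f^2;\cN(s_0)^c]. \]
For small $\gamma$ all $y$-typical points lie in $\cN(s_0)$. So the last term is
$O(n^{-10}\Theta)$ by \eqref{eq:master}. Now use (i) and \eqref{eq:small}.

\emph{Proof of (iv).} Integrate $f(W)1_U$ against \eqref{eq:tilt}. The
contribution of each $y$ is at most $C\Theta e^{-y^2/8}$, so it suffices to
approximate it for $y$ in a fixed bounded interval. There $y$-typical points lie
in $U$, and the indicator may be dropped. The function $f(z)e^{yz}$ has bounded
variation, and $Nn^{-1/2}=o(1)$. By Berry-Esseen we may thus replace the law of
$W$ by the normal law with mean $y$ and variance $(w,w)$, at a cost of
$o(\Theta)$. What remains is
\[
\Theta N\sqrt{\frac\beta{2\pi}}\iint f(z)e^{z^2/2}\,e^{-(z-y)^2/2}\,
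\frac{e^{-(z-y)^2/(2(w,w))}}{\sqrt{2\pi(w,w)}}\,dy\,dz .
\]
Integration in $y$ produces the factor $(1+(w,w))^{-1/2}=(\beta\delta N^2)^{-1/2}$,
and the result is $\cJ[f]$.
\end{proof}

\subsection{Test functions}

Suppose the first three derivatives of $\Phi:\R\to\R$ are bounded by a polynomial
times $e^{-z^2/2}$. We expand in $\nabla_iW=-2x_iw_i/\sqrt n$ and apply
Lemma~\ref{lem:lin}. The cubic terms sum to $O(\vartheta G)$. On $U$ we obtain
\begin{align}
L\Phi(W)&=-2X_{H(rw)}\Phi'(W)+2(w,rw)\Phi''(W)+O(\vartheta\Omega^2G),\label{eq:L}\\
A\Phi(W)&=2\sqrt n\,(w,v)\Phi'(W)+O(N\Omega G),\label{eq:A}\\
\tfrac12\sum_iq_i(\nabla_i\Phi(W))^2&=2(w,rw)\Phi'(W)^2+O(\vartheta\Omega G^2).
\label{eq:carre}
\end{align}
In \eqref{eq:A} the quadratic term is
$-\frac2n\Phi''(W)\sum_i\varepsilon_iw_i^2x_iq_i=O(N^2\Omega G/\sqrt n)$, again by
Lemma~\ref{lem:lin}. If $\Phi'$ is only Lipschitz, with the same bounds on $\Phi'$
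and $\Phi''$, then \eqref{eq:carre} still holds, and \eqref{eq:A} holds with error
$O(N(N+\Omega)G)$.

Let $\theta\in[0,1]$ be a fixed Lipschitz function of $M/(\ell N)$ which equals $1$
for $|M|\le2\ell N$ and $0$ for $|M|\ge3\ell N$. Let $\Phi$ be a distribution
function of either kind above. Let $\Psi$ be a bounded multiple of $e^{-z^2/2}$.
Our test functions are
\begin{equation}\label{eq:testfn}
\varphi=\theta\,\Phi(W)+(1-\theta)1_{\{M>0\}},\qquad u=\theta\,\Psi(W).
\end{equation}
The differences $\nabla_i\theta$ vanish off $V$ and are $O(N^2/n)$. For $x\in V$,
the indicator $1_{\{M>0\}}$ takes the same value at $x$ and at its neighbours. At
these points $|\Phi(W)-1_{\{M>0\}}|$ and $|\Psi(W)|$ are at most $CG(x)$. Hence,
for $T=L$ and for $T=A$,
\begin{equation}\label{eq:cut}
T\varphi=\theta\,T\Phi(W)+O(N^2G1_V),\qquad Tu=\theta\,T\Psi(W)+O(N^2G1_V).
\end{equation}
Likewise $\sum_i(\nabla_i\varphi)^2\le CN^2G^2$ on $V$. By \eqref{eq:carre},
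\eqref{eq:small} and Lemma~\ref{lem:saddle}(i),(iv),
\begin{equation}\label{eq:energy}
\cE(\varphi)=2(w,rw)\cJ[\Phi'^2]+o(N^2\Theta),\qquad
\cE(u)\le C\Psi(0)^2N^2\Theta .
\end{equation}
Also $\|\varphi-1_{\{M>0\}}\|^2\le\pi^n(U)\le\Theta e^{C\gamma^2n}$. For small
$\gamma$, \eqref{eq:J0} and \eqref{eq:p} therefore give
\begin{equation}\label{eq:var}
\|\varphi-1_{\{M>0\}}\|^2\le e^{-cn}p_+p_-,\qquad
\Var\varphi\sim p_+p_-\sim J_0/K\quad(n\to\infty).
\end{equation}

A normal distribution function is the usual choice of $\Phi$ at a saddle; see
e.g.\ \cite{BBI,LM}. In the next lemma the second function $u$ cancels the part of
$L\varphi$ which is proportional to $D$.

\begin{lemma}\label{lem:gauss}
Suppose $w$ is admissible and
\begin{equation}\label{eq:eigen}
2rw+\mu H^{-1}w+\alpha v=0,\qquad\text{where}\quad
\mu\asymp N^2,\quad|\alpha|\le CN^3,\quad|(w,v)|\le C/N .
\end{equation}
Let $\Phi$ be the standard normal distribution function and
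$\Psi=\alpha\Phi'/(2\sqrt n)$. Then, up to errors $o(N^2\Theta)$,
\[
\cE(\varphi)=Q=2(w,rw)J_0,\qquad I=\mu J_0,\qquad\|R\|_-^2=0,\qquad
\langle A\varphi,B^{-1}A\varphi\rangle\le Cn^{2/3}(w,v)^2\Theta .
\]
\end{lemma}

\begin{proof}
Note that $\cJ[\Phi'^2]=J_0$ and $\Psi(0)=O(\vartheta)$. The inner product of
\eqref{eq:eigen} with $w$ gives $\mu=2(w,rw)+\alpha(w,v)$. Applying $H$ to
\eqref{eq:eigen} gives $-\alpha X_{Hv}=2X_{H(rw)}+\mu W$. So by
Lemma~\ref{lem:lin}, on $U$,
\begin{equation}\label{eq:Du}
2D\Psi(W)=(2X_{H(rw)}+\mu W)\Phi'(W)+O(\vartheta\Omega^2G).
\end{equation}
Add \eqref{eq:L} for $\Phi$, \eqref{eq:A} for $\Psi$, and \eqref{eq:Du}. The main
terms sum to $\mu(\Phi''(W)+W\Phi'(W))=0$. With \eqref{eq:cut} this yields
\[
R=-(L\varphi+Au+2Du)=O\big(\vartheta\,\Omega(N+\Omega)G+N^2G1_V\big).
\]
By Lemma~\ref{lem:saddle}(ii) and \eqref{eq:small}, $\|R\|_-^2=o(N^2\Theta)$.

By \eqref{eq:Du}, $|D|u^2\le C\vartheta(N+\Omega)^2G^2$. Together with
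\eqref{eq:energy} this gives
$\langle u,Bu\rangle\le C\vartheta\bar N^2\Theta=o(N^2\Theta)$, and the claims
about $\cE(\varphi)$ and $Q$ follow. Finally
\[ A\varphi=2\sqrt n\,(w,v)\,\theta\,\Phi'(W)+O\big((N+\Omega)^2G\big). \]
By Lemma~\ref{lem:saddle}(i),(iv) we get
$\langle u,A\varphi\rangle=\alpha(w,v)J_0+o(N^2\Theta)$, which gives $I$. The last
claim follows from Lemma~\ref{lem:saddle}(iii).
\end{proof}

\subsection{Proofs of the theorems}

In each case below, the first part of Lemma~\ref{lem:test} gives
$\Lambda\le Cn\Theta$. Then $\lambda_*\to0$ by \eqref{eq:J0} and \eqref{eq:var}.
So the second part of Lemma~\ref{lem:test} applies, and Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:final}
\lLMH\sim\lambda_*\sim\frac{\Lambda}{2J_0}\,K .
\end{equation}

\subsubsection{Positive curvature}

\begin{proof}[Proof of Theorem~\ref{thm:LMH}(iii)]
Let $\one^\perp$ be the projection of $\one$ orthogonal to $v$. From
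\eqref{eq:kappa}, $\beta(\one^\perp,\one^\perp)=\delta+\kappa/(v,v)$. For $w$
orthogonal to $v$, Cauchy-Schwarz gives
\[
-(w,H^{-1}w)=\frac\beta\delta(w,\one^\perp)^2-(w,w)\le\frac{\kappa\,(w,w)}{\delta\,(v,v)},
\]
with equality at $w=\one^\perp$. So the minimum $\mu_1$ exists and
$\mu_1\asymp1/\kappa$. Let $w$ be a minimizer, with its sign chosen so that
$N=(w,\one)/\delta>0$. Since $\kappa\le C$ and $\beta\delta N^2=1+(w,w)$, we have
$N^2\asymp\mu_1$. In particular $\vartheta\to0$.

The two constraints force $H^{-1}w$ and $v$ to be linearly independent. Lagrange
multipliers give $2rw+\mu H^{-1}w+\alpha v=0$, and the inner product with $w$
shows that $\mu=\mu_1$. Equivalently,
\[ (2r+\mu_1)w=\mu_1\beta N\one-\alpha v . \]
The inner product with $v$ gives $|\alpha|\le C\mu_1N$, and then
$\|w\|_\infty\le CN$. So $w$ is admissible and Lemma~\ref{lem:gauss} applies, with
$(w,v)=0$. It gives $\cE(\varphi)\sim Q\sim I\sim\mu_1J_0$, while $\|R\|_-^2$ and
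$\langle A\varphi,B^{-1}A\varphi\rangle$ are $o(Q)$. By Lemma~\ref{lem:test},
$\Lambda\sim\mu_1J_0$. Now apply \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MH}]
For all $w$ we have $-(w,H^{-1}w)\le(w,w)/\delta$, with equality at $w=\one$. So
$\mu_0\asymp1$. As above, a minimizer is admissible and satisfies
\eqref{eq:eigen}, now with $\mu=\mu_0$, $\alpha=0$ and $N\asymp1$. Thus $u=0$.
Lemma~\ref{lem:gauss} and the last sentence of Lemma~\ref{lem:test} give
$\lMH\Var\varphi\sim\mu_0J_0$. Now apply \eqref{eq:var}.
\end{proof}

\subsubsection{Negative curvature}

In the two remaining cases $\beta(v,\one)^2=(v,v)-\kappa\ge c$. Replacing $\eta$ by
$-\eta$ only exchanges $j$ with $-j$, so we may assume that $(v,\one)\ge c$.

\begin{proof}[Proof of Theorem~\ref{thm:LMH}(i)]
The vector $w=-Hv/\sqrt{|\kappa|}$ is admissible, with
$N=(v,\one)/\sqrt{|\kappa|}$. Hence $\vartheta\to0$. Put
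$\omega=\sqrt{n|\kappa|}\asymp N^2/\vartheta$. Then
\[ \sqrt n\,(w,v)=\omega,\qquad D=\omega W+O(\Omega^2), \]
and $\bar N^2+N\log^5n=o(\omega)$ by \eqref{eq:small}. In \eqref{eq:testfn} take
$\Psi(z)=\frac12e^{-z^2/2}$ and $\Phi'(z)=|z|\Psi(z)$. By \eqref{eq:energy},
$\cE(\varphi)$ and $\cE(u)$ are $o(\omega\Theta)$.

Since $\Psi'+z\Psi=0$, formulas \eqref{eq:A} and \eqref{eq:cut} give
$A^*u=O(\Omega(N+\Omega)G+N^2G1_V)$. Also $\|L\varphi\|_-^2\le\cE(\varphi)$. By
Lemma~\ref{lem:saddle}(ii), $\|R\|_-^2=o(\omega\Theta)$.

Both $A\varphi$ and $2|D|u$ equal $2\omega\theta|W|\Psi(W)+O((N+\Omega)^2G)$. By
Lemma~\ref{lem:saddle}(i),(iv),
\[ I\sim Q\sim2\omega\,\cJ\big[|z|\Psi^2\big]=\sqrt{2\pi}\,\omega J_0 . \]
It also follows that $A\varphi=Bu+Lu+O((N+\Omega)^2G)$. Since $B\ge-L$, we have
$\langle Lu,B^{-1}Lu\rangle\le\cE(u)$. With Lemma~\ref{lem:saddle}(iii) this gives
$\langle A\varphi,B^{-1}A\varphi\rangle\sim\langle u,Bu\rangle\sim Q$. By
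Lemma~\ref{lem:test}, $\Lambda\sim\sqrt{2\pi}\,\omega J_0$. Now apply
\eqref{eq:final}.
\end{proof}

\subsubsection{The window}

\begin{proof}[Proof of Theorem~\ref{thm:LMH}(ii)]
Let $\mu=\gamma_1n^{1/3}$, where $\gamma_1$ is a small constant. Then
$|\kappa|\le C\gamma_1/\mu$. Define
\[ \bar w=(1+2r/\mu)^{-1}(\beta\one-av), \]
where $a\in\R$ is chosen so that $(\bar w,\one)=\delta$. Since
$\beta(\one,\one)-\delta=1$, we have $a=1/(v,\one)+O(1/\mu)$, and therefore
$\bar w=-aHv+O(1/\mu)$ in the supremum norm. Moreover $(\bar w,r\bar w)\asymp1$ and
\[ H^{-1}\bar w=\bar w-\beta\one=-av-2r\bar w/\mu . \]
Taking the inner product first with $Hv$ and then with $\bar w$, we find
\[
(\bar w,v)=-a\kappa+\frac{2(\bar w,r\bar w)}{a\mu}+O(\mu^{-2}),\qquad
(\bar w,H^{-1}\bar w)=a^2\kappa-\frac{4(\bar w,r\bar w)}\mu+O(\mu^{-2}).
\]
For small $\gamma_1$ and large $n$, the second quantity equals $-N^{-2}$ for some
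$N>0$ with $N^2\asymp\mu$. Then $w=N\bar w$ is admissible, and satisfies
\eqref{eq:eigen} with $\alpha=a\mu N$. All constants so far are independent of
$\gamma_1$, and $\vartheta\asymp\gamma_1^{3/2}$.

By Lemma~\ref{lem:gauss}, $I\ge cN^2\Theta$ and $Q\le CN^2\Theta$, while
$\|R\|_-^2/(N^2\Theta)$ can be made as small as we wish by the choice of
$\gamma_1$. For a suitable fixed $\gamma_1$, the two parts of Lemma~\ref{lem:test}
therefore give
\[ cN^2\Theta\le\Lambda\le C\big(N^2+n^{2/3}N^{-2}\big)\Theta . \]
Since $N^2\asymp n^{1/3}$, the claim follows from \eqref{eq:final}.
\end{proof}

\subsubsection{The scaling limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By passing to subsequences we may assume that one of the three cases of
Theorem~\ref{thm:LMH} holds. Then $\lambda_*\to0$, and (i) is contained in
Lemma~\ref{lem:gap}.

In each case $\cE(\varphi)/\Var\varphi\to0$. By Lemma~\ref{lem:poincare} and
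\eqref{eq:var}, the centred and normalized indicator of $\{m>s_0\}$ is within
$o(1)$ of $\pm\chi$. By Lemma~\ref{lem:gap}, for $t>0$ the operator
$\exp(t\cL/\lLMH)$ is then within $o(1)$, in norm, of conditional expectation given
this indicator followed by the two-state semigroup.

Let $S_0,\dots,S_k$ each be $\{m>s_0\}$ or its complement. Consider the probability
of being in $S_1,\dots,S_k$ at fixed rescaled times, starting from $S_0$. It
differs from its two-state value by $o(1)\sqrt{\pi^n(S_k)/\pi^n(S_0)}$. This is
$o(1)$ when $S_k$ is the less likely of the two sets. The other case follows by
taking the complement of $S_k$ and using induction on $k$.
\end{proof}

\end{document}
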